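# Fabricated Trajectories Restore the Curse of Horizon: The Exact Price of Security in Seldonian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data a safety test needs when a fraction $\varepsilon$ of its trajectories may be fabricated. Consider a Markov environment with horizon $\tau$, and a policy whose state-action probabilities are at most $C$ times those of the behavior policy. We ask for a lower bound on its performance that is valid under every attack and within $\Delta$ of the truth when no attack occurs. For $C\ge4$ and $3\varepsilon\le\Delta<1/3$, the worst-case number of trajectories required is

$$\exp\Big(\tau\,\psi\big(\tfrac{C\varepsilon}{\Delta-\varepsilon}\big)+o(\tau)\Big),\qquad \psi(\theta)=x-1-\ln x,\quad x=\tfrac{(1+\theta)\ln(1+\theta)}{\theta}.$$

Without an attacker, polynomially many trajectories suffice. Between the polynomial and exponential regimes, the best accuracy available from $n$ trajectories is $(1+o(1))\,C\varepsilon\sqrt{\tau/(8\ln n)}$. The lower bounds use an evaluation policy with one bit of memory, and hold for Markov policies with $C$ replaced by $C/2$. A new Seldonian algorithm attains the upper bounds.

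## 1 Introduction

*Seldonian* reinforcement learning (RL) algorithms are intended for applications, such as medical treatment, in which a bad policy must rarely be deployed [2]. They release a policy only if it passes a *safety test*, which compares a high-confidence lower bound on its performance with a baseline. Ozisik and Thomas [1] showed that a few fabricated trajectories can defeat tests based on *importance sampling* (IS). Adding $k$ trajectories to $n$ genuine ones can inflate the bound by $k/(n+k)$ times the largest importance weight, which is typically exponential in the horizon. Their algorithm, Panacea, limits the inflation by clipping the weights. Clipping also lowers the bound for good policies.

This leaves open how well *any* secure test can recognize a good policy over a long horizon. Without attacks, the exponential cost of IS, called the *curse of horizon*, is avoidable. Methods that use the Markov property need only the state-action distribution of the new policy to be covered by the data [3; 4; 5]. One would hope for a test that is secure and retains this advantage. We show that in general there is none, and we find the exact trade-off.

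First, we prove a lower bound for all safety tests (Theorem 1). The attacker in the proof does not even read the data. Second, we give an algorithm, Hygieia, based on a new inequality between the trajectory distributions of two environments (Lemma 2 and Theorem 2). Finally, we show that the two bounds have the same exponent (Theorem 3). In particular, at fixed coverage and accuracy, polynomially many trajectories suffice if and only if $\varepsilon=O(\sqrt{\ln\tau/\tau})$.

The effect appears at moderate parameter values. With $C=10$, $\varepsilon=0.01$ and $\tau=500$, guaranteeing accuracy better than $0.06$ for Markov policies requires more than $10^{12}$ trajectories.

## 2 Background

We consider finite *Markov decision processes* with horizon $\tau$. The states are partitioned into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_\tau$. An *environment* is a transition function $P(s'|s,a)$ from each layer to the next. A random initial state is modeled by the first transition.

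A *trajectory* is $H=(S_0,A_0,\dots,S_\tau)$, and its *return* is a known function $g(H)\in[0,1]$. Unknown rewards with finitely many values can be recorded in the next state. A *policy* may depend on the whole history. It is *Markov* if it depends only on the current state. We write $P^\pi$ for the distribution of $H$ under $\pi$, and $J_P(\pi)$ for the expected return.

Data are generated by a known Markov *behavior policy* $\pi_b$, and $P^b$ abbreviates $P^{\pi_b}$. The true environment belongs to a known finite class $\mathcal E$. Appendix C treats the class of all environments on given states and actions. A *problem* consists of the states, the actions, $g$, $\pi_b$ and $\mathcal E$.

Let $d_Q^\pi(s,a)$ be the probability under $Q^\pi$ of taking action $a$ in state $s$. A policy is *$C$-covered* in $Q$ if $d_Q^\pi\le C\,d_Q^{\pi_b}$ everywhere. This is the usual single-policy concentrability condition. More generally, define the uncovered mass

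$$U_C(\pi):=\sum_{s,a}\big(d_Q^\pi(s,a)-C\,d_Q^{\pi_b}(s,a)\big)_+ .$$

We write $\mathrm{TV}$ for total variation distance and $\mathrm{kl}(q,p)$ for the relative entropy of Bernoulli$(q)$ from Bernoulli$(p)$.

### 2.1 Safe Reinforcement Learning

Fix $\delta\in(0,1/4]$. An algorithm is Seldonian if, with probability at least $1-\delta$, its output performs at least as well as $\pi_b$. Given an *evaluation policy* $\pi_e$ and data $D$, its safety test computes a lower confidence bound $L(\pi_e,D)$. The test accepts if this bound reaches a threshold, usually $J(\pi_b)$.

## 3 Related Work

The attacker model is that of Ozisik and Thomas [1]. They analyze particular IS estimators, and Lobo et al. [6] construct attacks on several other estimators. Our lower bound applies to every estimator.

Corruption-robust offline RL [7; 8; 9; 10] asks for a good policy even while an attack is under way, and allows genuine data to be altered. At a fixed corruption fraction, its guarantees contain a term that does not decrease with the sample size. A recent example is the term $\tilde O(\tau^3\sqrt{s\kappa\varepsilon})$ of Tran et al. [10], for sparsity $s$, coverage $\kappa$ and returns in $[0,\tau]$. The Seldonian requirement is different, since a test may decline to certify when it is attacked. It resembles the split between soundness and completeness in testable learning [11]. To our knowledge, the resulting trade-off between security and sample size in Markov environments has not been characterized.

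The closest predecessor of Lemma 2 is the change of trajectory measure lemma of Jia et al. [12]. It transfers second moments of additive functionals between policies at cost $O(C\tau^3)$. Lemma 2 instead compares two environments through a nonnegative statistic, and trades the cost of transfer against the size of that statistic.

We use several existing ideas:

- Our telescoping identity is a weighted form of the simulation lemma [13].
- Hygieia combines pessimism over models [5], clipped likelihood ratios [14], and estimation by pairwise tests [15].
- Recursion (3) is a variant of the expectile [16], whose Bellman form appears in risk-sensitive RL [17].
- The function $\psi$, and its combination with Azuma's inequality, appear in the analysis of bounded-range private mechanisms [18].
- The principle that importance sampling needs about $e^{\mathrm{KL}}$ samples is due to Chatterjee and Diaconis [19].

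## 4 Problem Formulation

The genuine dataset $D$ contains $n$ independent trajectories generated by $\pi_b$. An *attack* $m$ reads $D$ and adds $k$ arbitrary trajectories, producing the unordered multiset $m(D,k)$. It may depend on the environment and on the test. Let $\varepsilon:=k/(n+k)$.

The data are *honest* if all $n+k$ trajectories are independent and genuine. This is a special case of a randomized attack, so the test cannot recognize honest data by their size.

**Definition 1 (Secure bound).** *A possibly randomized function $L$ is secure if, for every true environment $P\in\mathcal E$, policy $\pi$ and attack $m$,*
$$\Pr\big(L(\pi,m(D,k))>J_P(\pi)\big)\le\delta .$$

The constant $L=0$ is secure, so we also need a measure of usefulness. As in [1], we do not try to stop an attacker who only wants a good policy to be rejected.

**Definition 2 (Margin).** *$L$ has margin $\Delta$ at coverage $C$ if, for every true environment $Q\in\mathcal E$ and every policy $\pi$ that is $C$-covered in $Q$, honest data $D'$ satisfy*
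$$\Pr\big(L(\pi,D')<J_Q(\pi)-\Delta\big)\le\delta .$$

These definitions capture both costs in the analysis of $\alpha$-security [1]. Suppose an attack can raise a valid lower bound $L_0$ by at most $\alpha$, and $L_0$ has margin $\beta$. Then $L_0-\alpha$ is secure and has margin $\alpha+\beta$. A lower bound on the margin therefore limits $\alpha+\beta$, whatever the estimator or clipping rule.

Our results are expressed through the function

$$\psi(\theta):=x_\theta-1-\ln x_\theta,\qquad x_\theta:=\frac{(1+\theta)\ln(1+\theta)}{\theta},\qquad\theta>0 .$$

It is the largest relative entropy produced by multiplying the odds of an event by $1+\theta$. Appendix A shows that

$$\psi(\theta)=\max_{p\in[0,1]}\mathrm{kl}\Big(\frac{(1+\theta)p}{1+\theta p},\,p\Big),\quad\text{with maximizer } p_\theta\in\Big(\frac1{2+\theta},\frac12\Big),\tag{1}$$

and that

$$\psi(\theta)\le\frac{\ln^2(1+\theta)}8,\qquad \psi(\theta)\ge\frac{\theta^2}{32}\ \text{ for }\theta\le2,\qquad \psi(\theta)\sim\frac{\theta^2}8\ \text{ as }\theta\to0.\tag{2}$$

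## 5 Analysis of Arbitrary Safety Tests

**Theorem 1.** *Let $\tau\ge3$, $\theta>0$, $C\ge2+\theta$, $j\in\{1,2\}$ and $0<\varepsilon_0\le\varepsilon$. Suppose that*
$$\Delta<\varepsilon_0\Big(1+\frac{C}{j\theta}\Big)\le\frac13\qquad\text{and}\qquad n<\frac14\,e^{(\tau-2)\psi(\theta)} .$$
*Then there is a problem with $|\mathcal E|=2$ in which no secure bound has margin $\Delta$ at coverage $C$. The evaluation policy witnessing this uses one bit of memory if $j=1$, and is Markov if $j=2$.*

In the construction, the evaluation policy walks straight into a wall that may or may not be harmless. The behavior policy wanders without drift. The attacker adds trajectories that start near the wall and survive contact with it. Genuine trajectories start too far away to contradict them.

**Parameters.** Let $h=\tau-2$. For $0<p<q<1$, put
$$\theta':=\frac{q-p}{p(1-q)},\qquad\gamma:=\frac{C\varepsilon_0}{j\theta'} .$$
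The maximizing pair in (1) has $\theta'=\theta$ and $\mathrm{kl}(q,p)=\psi(\theta)$. By continuity, there are rational $p,q$ near that pair with $\theta'\ge\theta$ and
$$\frac1C\le p\le\frac12,\qquad\Delta<\varepsilon_0+\gamma\le\frac13,\qquad n\,e^{-h\,\mathrm{kl}(q,p)}<\frac14 .$$
Let $r$ be a common denominator of $p$ and $q$, and define
$$F=(1-p)r,\quad B=pr,\quad\ell=(q-p)rh,\quad K=Fh+\ell,\quad\lambda=\frac{\varepsilon_0}{j\ell}.$$

**Environments.** There are $j$ corridors, each with sites $1,\dots,K$, and two absorbing states, *out* and *crashed*. All states carry a time index. A site is *near* if its number is at most $\ell$. The return is $1$ if $S_\tau$ is a site, and $0$ otherwise. The class is $\mathcal E=\{P,Q\}$, with the following transitions.

1. The first action has no effect. In $Q$, the agent moves to a *lobby* with probability $1-\varepsilon_0$, and to a waiting state for each near site with probability $\lambda$. In $P$, it always moves to the lobby.
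2. A waiting state leads to its site. The lobby has three actions. *Enter* leads to a uniform site among $\ell+1,\dots,Fh$ of corridor 1. *Fill* leads to a uniform site among all other sites that are not near. *Quit* leads to out.
3. The remaining $h$ steps offer two actions at each site $x$.
   - *Forward* leads to $x-F$ if $x>F$, and otherwise *hits the wall*. In $P$, hitting the wall leads to crashed. In $Q$, it leads to a uniform site among $1,\dots,B$ of the other corridor, or of the same corridor if $j=1$.
   - *Back* leads to $x+B$ if $x\le K-B$. Otherwise it *resets* to a uniform site among the last $F$ sites of the same corridor.

**Policies.** In the lobby, $\pi_b$ chooses so that under $Q$ every site has probability $\lambda$ at time 2. At a site, it goes forward with probability $p$.

The policy $\pi_e$ enters with probability $\gamma/(1-\varepsilon_0)$ and otherwise quits. If it starts in corridor 1, it goes forward until it hits the wall, and goes back thereafter. If it starts in corridor 2, it always goes back. For $j=2$, this is the Markov rule "forward in corridor 1, back in corridor 2". Where actions have no effect, $\pi_e$ agrees with $\pi_b$.

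**Lemma 1.** *These policies are well defined, and:*

*(a) $\pi_e$ is $C$-covered in $Q$.*

*(b) $J_Q(\pi_e)=\varepsilon_0+\gamma$ and $J_P(\pi_e)=0$.*

*(c) Starting from the lobby, $\pi_b$ hits the wall with probability at most $e^{-h\,\mathrm{kl}(q,p)}$.*

The verification is in Appendix B.

*Proof of Theorem 1.* Write $Q^b=(1-\varepsilon_0)G+\varepsilon_0R$, where $G$ is $Q^b$ conditioned on visiting the lobby and $R$ is $Q^b$ conditioned on not visiting it. The laws $G$ and $P^b$ can be coupled to agree until the wall is hit. By Lemma 1(c), their $n$-fold products are at total variation distance less than $1/4$.

The attacker draws $X\sim\mathrm{Bin}(n+k,\varepsilon_0)$ conditioned on $X\le k$. It adds $X$ independent trajectories from $R$ and $k-X$ from $G$. This is a mixture of deterministic attacks. When the environment is $P$, a secure bound therefore satisfies $L(\pi_e,\cdot)\le0$ with probability at least $3/4$.

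If the $n$ genuine trajectories came from $G$ instead, this probability would still exceed $1/2$. But the attacked dataset would then have exactly the law of honest data from $Q$, conditioned on at most $k$ trajectories avoiding the lobby.

The conditioning event has probability at least $1/2$. Indeed, $\varepsilon_0\le k/(n+k)$, and a binomial variable with integer mean has that mean as its median [20].

On honest data from $Q$, we thus have $L(\pi_e,\cdot)\le0$ with probability greater than $1/4\ge\delta$. Since $J_Q(\pi_e)>\Delta$, the bound does not have margin $\Delta$. ∎

**Knowing $J(\pi_b)$ does not remove the obstruction.** Append one step with two actions, which $\pi_b$ takes with equal probability. Let the first action have return $1$ at a site and $0$ when crashed. Reverse these returns for the second action, and let out have return $1/2$. Let $\pi_e$ take the first action.

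Now $J(\pi_b)=1/2$ in both environments. The policy $\pi_e$ is $2C$-covered in $Q$, with $J_P(\pi_e)<1/2$ and $J_Q(\pi_e)>1/2+\Delta/2$. By the same attack, any test that is safe under attack in $P$ rejects $\pi_e$ on honest data from $Q$ with probability greater than $1/4$.

## 6 Hygieia: An Algorithm for Optimally Secure Policy Improvement

Adding trajectories cannot decrease the sum of a nonnegative statistic. We therefore reject an environment $P$ only when a nonnegative statistic with mean $1$ under $P^b$ has a small empirical mean. The difficulty is to find a statistic of moderate size whose mean drops whenever $P$ misjudges a covered policy.

Fix $\theta>0$ and two environments $P,Q$. Define $v=1$ on $\mathcal S_\tau$. Working backward, let $v(s)$ solve

$$v(s)+\theta\sum_{a,s'}\pi_b(a|s)\big(v(s)P(s'|s,a)-v(s')Q(s'|s,a)\big)_+=\sum_{a,s'}\pi_b(a|s)Q(s'|s,a)\,v(s').\tag{3}$$

As a function of $v(s)\ge0$, the left side is continuous, strictly increasing, zero at zero, and at least $v(s)$. The right side lies in $[0,1]$. So there is a unique solution, and it lies in $[0,1]$. Define

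$$y(s,a,s'):=v(s)P(s'|s,a)-v(s')Q(s'|s,a),\qquad T:=1+\theta\,\mathbf 1\{y>0\},$$

$$Z(s):=\sum_{a,s'}\pi_b(a|s)P(s'|s,a)\,T(s,a,s'),\qquad M_{P,Q}(H):=\prod_{t=0}^{\tau-1}\frac{T(S_t,A_t,S_{t+1})}{Z(S_t)} .$$

The statistic $M_{P,Q}$ depends on neither the evaluation policy nor $C$. For $\zeta\in(0,1)$, define the clipping level

$$c:=\exp\Big(\tau\psi(\theta)+\ln(1+\theta)\sqrt{\tfrac\tau2\ln\tfrac1\zeta}\Big).\tag{4}$$

**Lemma 2.** *The statistic $M=M_{P,Q}$ has the following properties.*

*(a) $\mathbf E_{P^b}[M]=1$ and $\mathbf E_{Q^b}[M]=v(s_0)\le1$.*

*(b) For every policy $\pi$ and every $C\ge1$, with $U_C$ computed in $Q$,*
$$\mathrm{TV}(P^\pi,Q^\pi)\le\Big(1+\frac C\theta\Big)\big(1-\mathbf E_{Q^b}[M]\big)+U_C(\pi).$$

*(c) $\mathbf E_{P^b}[\min(M,c)]\ge1-\zeta$.*

*Proof.* (a) Under $P^b$, each factor of $M$ has conditional mean $1$. Equation (3) says that $\sum_{a,s'}\pi_b\,(y+\theta y_+)=0$. Since $y+\theta y_+=Ty$, this rearranges to
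$$v(s)=\sum_{a,s'}\pi_b(a|s)Q(s'|s,a)\frac{T(s,a,s')}{Z(s)}\,v(s').$$
Iterating from $s_0$ gives $v(s_0)=\mathbf E_{Q^b}[M]$.

(b) Let $e(s,a):=\sum_{s'}y(s,a,s')_+$, which lies in $[0,1]$. By (3), $\theta\sum_a\pi_b(a|s)e(s,a)$ is the expected one-step increase of $v$ from $s$ under $Q^b$. Summing along the trajectory gives
$$\theta\sum_{s,a}d_Q^{\pi_b}(s,a)\,e(s,a)=1-v(s_0).\tag{5}$$

Fix a trajectory, and let $P_t,Q_t,y_t$ denote the values at its $t$-th transition. The quantity $\big(\prod_{i<t}Q_i\big)\,v(S_t)\prod_{i\ge t}P_i$ telescopes in $t$, giving
$$v(s_0)\prod_tP_t-\prod_tQ_t=\sum_t\Big(\prod_{i<t}Q_i\Big)\,y_t\,\Big(\prod_{i>t}P_i\Big).$$

Multiply by the product of the action probabilities of $\pi$, take positive parts, and sum over trajectories. In the $t$-th term, the factors after time $t$ sum to $1$, even if $\pi$ depends on the history. Hence
$$\sum_H\big(v(s_0)P^\pi(H)-Q^\pi(H)\big)_+\le\sum_{s,a}d_Q^\pi(s,a)\,e(s,a)\le\frac C\theta\big(1-v(s_0)\big)+U_C(\pi).$$
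The last step uses (5) and $0\le e\le1$. Finally, $\mathrm{TV}(P^\pi,Q^\pi)=\sum_H(P^\pi(H)-Q^\pi(H))_+$ exceeds the left side by at most $1-v(s_0)$.

(c) Under the probability measure $\tilde P:=M\cdot P^b$, a step from $s$ has law $\pi_bPT/Z(s)$. This law multiplies the odds of the event $\{y>0\}$ by $1+\theta$. By (1), each increment $\ln(T/Z)$ of $\ln M$ has conditional mean at most $\psi(\theta)$ under $\tilde P$. Given the past, it lies in an interval of length $\ln(1+\theta)$. The Azuma–Hoeffding inequality gives
$$\tilde P\big(\ln M>\tau\psi(\theta)+u\big)\le\exp\Big(-\frac{2u^2}{\tau\ln^2(1+\theta)}\Big)\qquad(u>0).$$
Thus $\mathbf E_{P^b}[M\,\mathbf 1\{M>c\}]=\tilde P(M>c)\le\zeta$. ∎

**Algorithm 1** $\texttt{Hygieia}(D',n,k,\delta,\theta,\zeta)$

1. Compute $c$ from (4). Set $\Lambda=\ln(2|\mathcal E|/\delta)$ and $\sigma=\sqrt{c\Lambda/n}$.
2. Keep each $P\in\mathcal E$ such that, for all $Q\in\mathcal E$,
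$$\frac1{n+k}\sum_{H\in D'}\min\big(M_{P,Q}(H),c\big)\ge1-\varepsilon-\zeta-2\sigma .$$
3. Return $L(\pi,D')=\min\{J_P(\pi):P\text{ is kept}\}$, or $L=0$ if nothing is kept.

**Theorem 2.** *For every problem, $\theta>0$ and $\zeta\in(0,1)$, Hygieia has the following guarantees, where $J$ and $U_C$ refer to the true environment.*

*(a) With probability at least $1-\delta/2$ over $D$, every attack and every policy satisfy $L(\pi,m(D,k))\le J(\pi)$.*

*(b) On honest data, with probability at least $1-\delta$, every policy and every $C\ge1$ satisfy*
$$J(\pi)-L(\pi,D')\le\Big(1+\frac C\theta\Big)\big(\varepsilon+\zeta+4\sigma\big)+U_C(\pi).\tag{6}$$

*Proof.* Let $Y_{P,Q}=\min(M_{P,Q},c)$. By Lemma 2(a), under both $P^b$ and $Q^b$ it has mean at most $1$, and hence second moment at most $c$.

(a) Let $P$ be the true environment. The average of $n$ independent copies of a nonnegative variable $Y$ falls more than $u$ below its mean with probability at most $\exp(-nu^2/(2\mathbf E[Y^2]))$. Take $u=2\sigma$, apply Lemma 2(c), and take a union bound over $Q$. With probability at least $1-\delta/2$, every $Y_{P,Q}$ has average at least $1-\zeta-2\sigma$ on $D$.

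The added trajectories contribute nonnegative terms. After any attack, the average is therefore at least
$$(1-\varepsilon)(1-\zeta-2\sigma)\ge1-\varepsilon-\zeta-2\sigma.$$
So $P$ is kept, and $L\le J_P$.

(b) Let $Q$ be the true environment. We may assume $\sigma\le1$, since otherwise (6) is trivial. By Bernstein's inequality, the average of $Y_{P,Q}$ on honest data exceeds its mean by more than $2\sigma$ with probability at most
$$\exp\Big(-\frac{4n\sigma^2}{2c(1+2\sigma/3)}\Big)\le e^{-\Lambda}.$$
By a union bound and part (a), with probability at least $1-\delta$ this happens for no $P$, and $Q$ is kept. Every kept $P$ then satisfies
$$1-\mathbf E_{Q^b}[M_{P,Q}]\le\varepsilon+\zeta+4\sigma.$$
Since $J_Q(\pi)-J_P(\pi)\le\mathrm{TV}(P^\pi,Q^\pi)$, Lemma 2(b) gives (6). ∎

Both guarantees hold for all policies at once. The candidate can therefore be selected from the same, possibly corrupted, data.

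**Corollary 1.** *Let $\hat\pi$ maximize $L$ over a set $\Pi$ of policies. Output $\hat\pi$ if $L(\hat\pi,D')\ge J(\pi_b)$, and $\pi_b$ otherwise. This algorithm is Seldonian under every attack. On honest data, with probability at least $1-\delta$, it falls short of each $\pi\in\Pi$ by at most the right side of (6).*

*Proof.* On the event of Theorem 2(a), the output has performance at least $\max\{J(\pi_b),L(\hat\pi,D')\}$. This is at least $L(\pi,D')$ for every $\pi\in\Pi$. The event used in Theorem 2(b) includes that of part (a), so (6) applies. ∎

## 7 Results and Discussion

### 7.1 The Exact Exponent

Fix $\delta$, $C$, $\Delta$ and a rational $\varepsilon>0$. Let $E_\tau\ge2$ be any sequence with $\ln\ln E_\tau=o(\tau)$. Consider sample sizes $n$ for which some integer $k$ gives $k/(n+k)=\varepsilon$.

Let $n^*(\tau)$ be the least such $n$ for which every problem with horizon $\tau$ and $|\mathcal E|\le E_\tau$ has a secure bound with margin $\Delta$ at coverage $C$. Define $n^*_{\rm Mar}(\tau)$ in the same way, considering only Markov evaluation policies.

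**Theorem 3.** *Let $C\ge4$ and $3\varepsilon\le\Delta<1/3$, and put $\theta^*=C\varepsilon/(\Delta-\varepsilon)$. Then*
$$\lim_{\tau\to\infty}\frac{\ln n^*(\tau)}\tau=\psi(\theta^*).$$
*For Markov evaluation policies,*
$$\psi(\theta^*/2)-o(1)\le\frac{\ln n^*_{\rm Mar}(\tau)}\tau\le\psi(\theta^*)+o(1).$$

*Proof.* Note that $\varepsilon(1+C/\theta^*)=\Delta$. For $\theta>\theta^*$, choose $\zeta\in(0,1)$ with $(1+C/\theta)(\varepsilon+5\zeta)\le\Delta$. By Theorem 2, any $n\ge c\Lambda/\zeta^2$ suffices. By (4), the logarithm of this quantity is at most $\tau\psi(\theta)+o(\tau)$. Letting $\theta\downarrow\theta^*$ proves both upper bounds.

For the lower bounds, observe that $\theta^*\le C/2\le C-2$. For $\theta$ slightly below $\theta^*/j$, the conditions of Theorem 1 on $C$ and $\Delta$ hold with $\varepsilon_0=\varepsilon$. So $n\ge\frac14e^{(\tau-2)\psi(\theta)}$ is necessary. Let $\theta\uparrow\theta^*/j$, with $j=1$ for $n^*$ and $j=2$ for $n^*_{\rm Mar}$. ∎

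### 7.2 Subexponential Sample Sizes

Fix $n\ge2$, $k\ge1$, $\tau$, $C\ge4$ and $E\ge2$. Let $\Delta^*$ be the infimum of the margins that secure bounds can attain in every problem with horizon $\tau$ and $|\mathcal E|\le E$. Let $\Delta^*_{\rm Mar}$ be its counterpart for Markov evaluation policies. Here $\Lambda=\ln(2E/\delta)$.

**Corollary 2.** *(a) If $\ln(4n)\le(\tau-2)/9$, then*
$$\min\Big\{\frac13,\ \frac{C\varepsilon}{12}\sqrt{\frac{\tau-2}{\ln(4n)}}\Big\}\le\Delta^*_{\rm Mar}\le\Delta^*\le\Big(1+C\sqrt{\frac\tau{\ln n}}\Big)\Big(\varepsilon+\frac{5\sqrt\Lambda}{n^{1/4}}\Big).$$

*(b) Consider a sequence of parameters with $n\to\infty$, $\ln n=o(\tau)$, $\ln(\Lambda/\varepsilon)=o(\ln n)$ and $C\varepsilon\sqrt{\tau/(8\ln n)}\le1/4$. Along it,*
$$\Delta^*=(1+o(1))\;C\varepsilon\sqrt{\frac{\tau}{8\ln n}} .$$

*Proof.* (a) For the upper bound, take $\ln(1+\theta)=\sqrt{\ln n/\tau}$ and $\zeta=n^{-1/4}$. By (2) and (4),
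$$\ln c\le\Big(\frac18+\frac1{\sqrt8}\Big)\ln n\le\frac12\ln n .$$
Thus $\sigma\le\sqrt\Lambda\,n^{-1/4}$. Apply Theorem 2, using $\theta\ge\ln(1+\theta)$ and $\Lambda\ge1$.

For the lower bound, take $\theta=6\sqrt{\ln(4n)/(\tau-2)}\le2$. By (2), $(\tau-2)\psi(\theta)>\ln(4n)$. Apply Theorem 1 with $j=2$ and the largest $\varepsilon_0\le\varepsilon$ for which $\varepsilon_0(1+C/(2\theta))\le1/3$.

(b) Fix $\kappa\in(0,1)$ and let $\theta_\pm=(1\pm\kappa)\sqrt{8\ln n/\tau}$, which tend to $0$. With $\theta_-$ and $\zeta=\kappa\varepsilon$, we have $\ln c\le((1-\kappa)^2+o(1))\ln n$, so $\sigma=o(\varepsilon)$. Theorem 2 gives
$$\Delta^*\le(1+\kappa+o(1))\,C\varepsilon/\theta_-.$$
Also $(\tau-2)\psi(\theta_+)=((1+\kappa)^2+o(1))\ln n$, and eventually $\varepsilon(1+C/\theta_+)\le1/3$. Theorem 1 with $j=1$ then gives $\Delta^*\ge C\varepsilon/\theta_+$. Let $\kappa\to0$. ∎

In the regime of part (b), halving the margin requires raising the sample size to the fourth power. The same proof with $j=2$ shows that $\Delta^*_{\rm Mar}\ge(1/2-o(1))\Delta^*$ there.

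Part (a) also locates the limit of polynomial sample complexity. Fix $C\ge4$ and $0<\Delta<1/3$, and let $\ln E$ be polynomial in $\tau$. Substituting $n=\tau^{O(1)}$ shows that polynomially many trajectories suffice if and only if $\varepsilon=O(\sqrt{\ln\tau/\tau})$. This holds for Markov and general evaluation policies alike.

### 7.3 Limitations

The exponent is exact when evaluation policies may have memory. For Markov evaluation policies, we determine the argument of $\psi$ only within a factor of two. The bounds are worst-case, and particular environments may be much easier.

Hygieia enumerates pairs of environments, so it is not computationally efficient for large classes. Its analysis requires that $\pi_b$ is known and Markov, and that genuine trajectories cannot be deleted. We report no experiments.

## Broader Impact

Good state-action coverage is often taken as evidence that an offline evaluation can be trusted. Theorem 1 shows that a small fraction of fabricated records can create that coverage, and that collecting more data from the same pipeline helps very slowly. In the regime of Corollary 2(b), halving the fraction of unverified records is worth as much as raising the sample size to the fourth power. For long-horizon applications, this favors investment in data provenance.

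## A Properties of $\psi$

Let $\eta=\ln(1+\theta)$, $z=1+\theta p$ and $q=(1+\theta)p/z$. Then
$$\mathrm{kl}(q,p)=q\eta-\ln z=x_\theta(1-1/z)-\ln z .$$
Over $z>0$, the maximum is attained at $z=x_\theta$ and equals $\psi(\theta)$. The standard inequalities
$$\frac{2\theta}{2+\theta}<\ln(1+\theta)<\frac{\theta(2+\theta)}{2(1+\theta)}$$
place $p_\theta=(x_\theta-1)/\theta$ strictly between $1/(2+\theta)$ and $1/2$. This proves (1).

For (2), let $\phi(u)=\ln(1-p+pe^u)$. Since $\phi''\le1/4$,
$$\mathrm{kl}(q,p)=\eta\phi'(\eta)-\phi(\eta)=\int_0^\eta u\,\phi''(u)\,du\le\frac{\eta^2}8.$$
Taking $p=1/2$ and applying Pinsker's inequality gives $\psi(\theta)\ge\theta^2/(2(2+\theta)^2)$, which is at least $\theta^2/32$ for $\theta\le2$. Finally, $x_\theta=1+\theta/2+O(\theta^2)$ gives $\psi(\theta)\sim\theta^2/8$.

## B Proof of Lemma 1

**The policies are well defined.** There are $jFh$ sites that are not near. To give each of them probability $\lambda$, the lobby must supply mass
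$$\lambda jFh=\varepsilon_0\frac{1-p}{q-p}=\varepsilon_0+\frac{j\gamma}{Cp}\le\varepsilon_0+2\gamma .$$
The lobby has mass $1-\varepsilon_0$. This leaves $\pi_b$ a mass of at least $1-2(\varepsilon_0+\gamma)\ge1/3$ for quitting. Also $\gamma/(1-\varepsilon_0)\le1$.

**(a)** We first show that under $Q^b$ every site has probability $\lambda$ at every time $t\ge2$. Suppose this holds at one time. At the next time, site $x$ receives two contributions:

- It receives $p\lambda$ from $x+F$ if $x\le K-F$. Otherwise it receives $B(1-p)\lambda/F=p\lambda$ from resets.
- It receives $(1-p)\lambda$ from $x-B$ if $x>B$. Otherwise it receives $Fp\lambda/B=(1-p)\lambda$ from the wall.

The total is $\lambda$. So at every site and decision time, $\pi_b$ has mass $p\lambda$ on forward and $(1-p)\lambda$ on back.

Now consider $\pi_e$. At time 2, each near site has mass $\lambda\le Cp\lambda$, and each site reached by entering has mass $\gamma/(Fh-\ell)=Cp\lambda$. Forward motion only translates this profile. Hence the mass on forward is always at most $Cp\lambda$ per site.

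The mass moving back is initially at most $\lambda\le C(1-p)\lambda$ per site. Each step translates it by $B$, vacating sites $1,\dots,B$. The wall then supplies each of those sites with at most $F\cdot Cp\lambda/B=C(1-p)\lambda$. This mass never passes site $\ell+Bh\le K$, so it never resets. Hence the mass on back is always at most $C(1-p)\lambda$ per site.

For entering, the ratio of the two policies' masses is $Cp\le C$. For quitting, and in the state out, it is at most
$$\frac{1-(\varepsilon_0+\gamma)}{1-2(\varepsilon_0+\gamma)}\le2\le C.$$
At $s_0$ and the waiting states, the ratio is $1$. These are all the pairs that $\pi_e$ visits in $Q$.

**(b)** In $Q$, every trajectory that reaches a site ends at a site. Under $\pi_e$ this has probability $\varepsilon_0+\gamma$. In $P$, the policy $\pi_e$ either quits or starts in corridor 1 at a site $x\le Fh$. In the second case, it crashes within $h$ moves.

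**(c)** A reset leaves the agent beyond site $F(h-1)$ with at most $h-1$ moves remaining. It then cannot hit the wall. So a trajectory that hits the wall has had no earlier reset.

Let $I_i$ indicate that move $i$ is forward. These indicators can be taken to be independent Bernoulli$(p)$ variables. Until the first hit, move $i$ decreases the position by $r(I_i-p)$. A trajectory from the lobby starts beyond site $\ell$, so hitting the wall requires
$$\max_{t\le h}\sum_{i\le t}(I_i-p)\ge\frac\ell r=(q-p)h .$$
For $u>0$, apply Doob's maximal inequality to the submartingale $\exp\big(u\sum_{i\le t}(I_i-p)\big)$. It bounds the probability of this event by $\big(e^{-uq}(1-p+pe^u)\big)^h$. Minimizing over $u$ gives $e^{-h\,\mathrm{kl}(q,p)}$. ∎

## C Hygieia without a Finite Model Class

Suppose the environment is an arbitrary transition function on $S$ states in total and $A$ actions. Choose $0<\xi\le\delta/(n+k)$. Let $\mathcal E$ contain all transition functions whose entries are multiples of $1/\lceil\tau S/\xi\rceil$. Then
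$$\ln|\mathcal E|=O\big(S^2A\ln(\tau S/\xi)\big).$$

Every environment has an approximation in $\mathcal E$ whose rows are within $\xi/\tau$ in total variation. By coupling, the two trajectory distributions are within $\xi$ under every policy. Passing to the approximation has three effects:

- The law of the genuine data changes by at most $(n+k)\xi\le\delta$ in total variation.
- Each $J(\pi)$ changes by at most $\xi$.
- Each $U_C(\pi)$ changes by at most $(C+1)\tau\xi$.

Applying Theorem 2 to the approximation shows that $L-\xi$ satisfies both guarantees in every environment. The failure probability is at most $2\delta$, and the right side of (6) increases by at most $4C\tau\xi$. Consequently, the upper bound of Theorem 3 holds for all such environments whenever $\ln(SA)=o(\tau)$.
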